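# Routing to Self-Learning Experts under Per-Round Budget Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of a training budget when self-learning experts have to specialize. A meta-procedure observes i.i.d. contexts in $\mathbb R^d$, runs copies of $K$ black-box learners with regret $O(n^\alpha)$, and may update $M$ copies per round. It competes with the best linear router together with the best expert parameters for each of that router's regions. For $\alpha\in[1/2,1)$, a fixed number of regions (at least three) and $K\le MT$, we prove that the minimax regret is
$$
\max\{1,K/M\}^{1-\alpha}\,T^{\alpha}+(K/M)^{\frac1{d+1}}\,T^{\frac{d-1}{d+1}},
$$
up to factors $T^{o(1)}$ and $\mathrm{polylog}\,K$. The upper bound is attained by a new algorithm, M-Patch, for every context distribution. We also find the minimax regret of procedures whose training schedule ignores the observed losses: the second term becomes $(K/M)^{1/d}T^{1-1/d}$. For example, with a fixed pool of $\sqrt n$-regret experts in $\mathbb R^3$, one update per round gives regret $T^{1/2+o(1)}$, while every such schedule suffers $T^{2/3-o(1)}$.

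## 1 Introduction

Consider a service that divides its traffic among several models, as in a mixture of experts. A router assigns each request to a model according to its features, and each model learns from the requests it receives. The operator wants the best division of the traffic. However, the quality of a division becomes visible only after the models have been trained on it, and only a few models can be trained on each request.

Latypov et al. [1] study per-round training budgets without a router. With $K$ self-learning experts of regret $\tilde O(n^\alpha)$ and $M$ updates per round, their M-LCB algorithm has regret $\tilde O(\sqrt{KT/M}+(K/M)^{1-\alpha}T^\alpha)$ against the best single expert. They leave open the contextual regime, in which experts specialize. The obstacle is that a regret guarantee on a set of requests says nothing about its subsets. A learner trained on a slightly wrong region may never exhibit the predictor that is best on the right one, and there is a continuum of regions to try.

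We solve this problem for routers built from linear tests. Our contributions are the following.

- **A meta-algorithm for specialization (M-Patch).** It trains short-lived copies on a random sample of small cells, each of which gives evidence about many routers. It then trains copies on the cells that this evidence points to.
- **The minimax rate.** We prove matching upper and lower bounds in $T$ and $K/M$, for all $d\ge2$ and $\alpha\in[1/2,1)$ (Theorems 1 and 2). The exponents do not depend on the number of router parameters. For $M\le K$ and $d\le\frac{1+\alpha}{1-\alpha}$, competing with the best router has the same rate as competing with the best single expert.
- **The value of adaptive training.** We determine the minimax rate of training schedules that ignore the losses (Theorem 3). Such schedules are rate-optimal without contexts. With contexts they can be polynomially worse, already for $d=3$.

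### 1.1 Related works

**Selection among learners.** Corralling and model selection [2, 3] compete with the best of several learning algorithms, and [1] adds the training budget. We use the smoothing wrapper of [1, 3] to turn a training history into a decision.

**Groupwise regret.** Blum and Lykouris [4] obtain low regret on each set in a given family. Acharya et al. [5] do so with a black-box learner, running one copy per set and updating every active copy. The methods of [6, 7], and of [8] for piecewise prediction, avoid enumeration through an oracle that optimizes over regions and predictors jointly. Black-box experts provide no such oracle. Our patching step follows the list updates of [9, 10]. The new issue is finding a good patch within the budget.

**Trees and mixtures of experts.** Tree methods compete with the prunings of a given tree [11] or with axis-parallel partitions [12]. He et al. [13] bound the cost of learning a router along a given trajectory of expert training. Here the meta-procedure must choose that trajectory.

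**Range searching.** Our cells adapt the partition trees, cuttings and multilevel structures of [14, 15]. Our lower bounds use two ideas of Chazelle [16]: a Heilbronn-type property of random points, and an inequality for random slabs.

| Method | Regret with $M=O(1)$ | Budget for regret $\sqrt T$ |
|---|---|---|
| M-LCB [1] on a net of routers (one hyperplane) | $T^{1-\frac1{d+2}}$ | $T^{d/2}$ |
| One copy per region of a net [5] (one hyperplane) | — | $T^{d/2}$ |
| Best schedule that ignores losses (Theorem 3) | $T^{1-\frac1d}$ | $T^{(d-2)/2}$ |
| **M-Patch, optimal (Theorems 1 and 2)** | $\sqrt T+T^{1-\frac2{d+1}}$ | $\max\{1,T^{(d-3)/2}\}$ |

*Table 1. Rates for $\alpha=1/2$ and fixed $K$, up to $T^{o(1)}$. Section 4.2 derives the first two rows.*

## 2 Problem Setup

### 2.1 Procedure protocol

Let $\mathbf U$ be a decision space, $\mathbf E$ an outcome space and $\ell:\mathbf U\times\mathbf E\to\mathbb R$ a loss. Each outcome $\xi$ has a context $x(\xi)\in\mathbb R^d$, where $d\ge2$.

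Expert $k\in[K]$ is a learning algorithm with a comparator set $\mathbf U_k\subseteq\mathbf U$. The meta-procedure $\mathcal P$ knows neither the algorithm nor $\mathbf U_k$. It may start fresh *copies* of any expert, so $M$ may exceed $K$. A copy's decision depends only on its own training examples and its own independent randomness.

> **Protocol: Routing with trainable experts.** For $t=1,2,\dots$:
> 1. An outcome $\xi^t$ is drawn, and $\mathcal P$ sees $x^t=x(\xi^t)$.
> 2. $\mathcal P$ picks a decision $u^t\in\mathbf U$ and at most $M$ copies.
> 3. $\mathcal P$ suffers and observes $\ell(u^t,\xi^t)$.
> 4. For each chosen copy, $\mathcal P$ observes its current decision $u$ and the loss $\ell(u,\xi^t)$. The copy is then updated on $\xi^t$.

**Assumption 1 (Stochastic bounded losses).** The outcomes are i.i.d. from an unknown law $D$, and $\ell\in[0,1]$.

The law $\mu$ of the context is arbitrary and unknown. If $\mu(S)>0$, then $D_S$ denotes $D$ conditioned on $x(\xi)\in S$.

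### 2.2 Regret

A *policy* $f$ maps contexts to distributions over $\mathbf U$. Its risk is $L(f)=\mathbb E\,\ell(u,\xi)$, where $\xi\sim D$ and $u\sim f(x(\xi))$. We write $L(f\mid S)$ for the risk under $D_S$.

**Definition 1 (Routed policy).** An *$h$-polyhedron* is an intersection of at most $h$ open or closed halfspaces. A *routed policy* partitions $\mathbb R^d$ into at most $J$ such polyhedra $R_j$. On $R_j$ it plays a decision $v_j\in\mathbf U_{k_j}$ for some $k_j\in[K]$.

Let $L^\star$ be the infimum of the risk over routed policies, and set
$$
\mathrm{Reg}(T)=\sum_{t=1}^T\ell(u^t,\xi^t)-T L^\star .
$$
For $J=1$ this is the regret of [1].

### 2.3 Self-learning experts

Let $L_k^\star(S)=\inf_{u\in\mathbf U_k}L(u\mid S)$. Fix $\alpha\in[1/2,1)$ and $A\ge1$.

**Assumption 2 (Expert regret).** For every $k$, every $m\ge1$ and every Borel set $S$ with $\mu(S)>0$, the following holds with probability at least $3/4$. A fresh copy of expert $k$, trained on $m$ independent draws from $D_S$, has total loss at most $mL_k^\star(S)+Am^\alpha$.

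This is the learnability condition of [1] at constant confidence, imposed on the conditional laws.

### 2.4 Examples

Any learner with worst-case regret $O(m^\alpha)$ satisfies Assumption 2. Online gradient descent and Hedge do so with $\alpha=1/2$. Definition 1 covers top-1 gating with $J$ affine scores ($h=J-1$) and oblique decision trees of depth $h$ ($J=2^h$).

Throughout,
$$
\kappa=K/M,\qquad \bar\kappa=\max\{1,\kappa\},\qquad \beta=\tfrac1{1-\alpha}\ge2 .
$$
We fix an arbitrarily small $\eta>0$. Constants $c,C>0$ depend only on $d,h,\alpha,A,\eta$.

## 3 The M-Patch algorithm

M-Patch maintains a policy $f$ and replaces it on cells where a newly trained copy does better. The cells come from the following structure, which assembles any polyhedron from few cells while keeping each context in few cells.

**Lemma 1 (Atlas).** There is $c_*=c_*(d,h)\ge1$ with the following property. Let $n\ge2$ and $N\ge1$ be integers, let $r,b\ge1$ satisfy $rb\le n^{1/N}$, and let $\Lambda\ge C(d,h,N)\,n^{c_*/N}$. From $n$ i.i.d. contexts with empirical law $\hat\mu$, a randomized construction produces families of *cells* $\mathcal C_0,\dots,\mathcal C_{N-1}$ and at most $N(n+1)^{(d+1)h}$ *charts*. A chart of level $i$ is a set of pairwise disjoint cells of $\mathcal C_i$. Moreover:

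(a) Every cell contains a sample point, and every $x\in\mathbb R^d$ lies in at most $\Lambda b^{(d-1)i}$ cells of $\mathcal C_i$.

On an event $\mathcal E$ that depends only on the sample and has probability at least $1-1/n$:

(b) Every cell satisfies $\mu(S)\le2\hat\mu(S)+\Lambda/n$ and $\hat\mu(S)\le2\mu(S)+\Lambda/n$.

(c) For every $h$-polyhedron $R$ there are charts $F_i\subseteq\mathcal C_i$, $0\le i<N$, all of whose cells are mutually disjoint. With $\tilde R$ the union of these cells, and in expectation over the construction,
$$
\mathbb E|F_i|\le\Lambda r^{(d-1)i},\qquad
\mathbb E\sum_{S\in F_i}\hat\mu(S)\le\frac{\Lambda}{(rb)^{i}},\qquad
\mathbb E\,\mu(R\triangle\tilde R)\le\Lambda\Big(\frac1{(rb)^{N}}+\frac{r^{(d-1)N}}n\Big).
$$

The proof is in Appendix A.

**Parameters.** Time is divided into epochs of length $2n$, for $n=1,2,4,\dots$. Let $N=\lceil9c_*/\eta\rceil$, and let $C_*$ be a large constant. In the epoch with parameter $n$, set
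$$
\varepsilon=\max\Big\{\Big(\frac{\bar\kappa}n\Big)^{1-\alpha},\Big(\frac\kappa{n^2}\Big)^{\frac1{d+1}}\Big\},\qquad
\Lambda=\big\lceil C_*J\,n^{c_*/N}\log(2K)\big\rceil .
$$
The epoch is *idle* if $\Lambda^9\varepsilon\ge1$. Otherwise define $r$, $b$ and $\gamma_i$ by
$$
r^{(d-1)N}=\min\{\varepsilon n,\varepsilon^{1-d}\},\qquad (rb)^N=1/\varepsilon,\qquad \gamma_i=\varepsilon(rb)^i .
$$
Since $n^{-1/2}\le\varepsilon<1$, these values meet the conditions of Lemma 1, and $\Lambda^9\le\sqrt n$.

**Definition 2 (Trial).** Let $S\in\mathcal C_i$, $k\in[K]$ and $\gamma\in\{1,\frac12,\frac14,\dots\}$. The *trial* $(S,k,\gamma)$ trains a fresh copy of expert $k$ on $m=\lceil\Lambda\gamma^{-\beta}\rceil$ rounds with contexts in $S$. It *succeeds* if, on those rounds, the average deployed loss exceeds the copy's average loss by at least $\gamma/2$. Its *output* is the uniform distribution on the copy's $m$ decisions. The trial is *admissible* if
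$$
\gamma\ge\gamma_i\quad\text{and}\quad\hat\mu(S)\ge\Lambda^4\gamma^{-\beta}/n. \tag{1}
$$

Put $\omega=\Lambda^5\varepsilon$. An admissible trial has a value $w$, a launch probability $\theta$ and a feeding rate $\rho$:
$$
w=\gamma\hat\mu(S),\qquad\theta=\min\{1,w/\omega\},\qquad\rho=\frac{\Lambda^3\gamma^{-\beta}}{n\hat\mu(S)}\le\frac1\Lambda .
$$
It is *heavy* if $\theta=1$ and *light* otherwise. A *candidate* is specified by a chart $F$, an expert $k$ and a dyadic $\gamma\in[\varepsilon,1]$. It consists of the admissible trials $(S,k,\gamma)$ with $S\in F$.

**Stages.** A *stage* runs a set of trials for $\lfloor n/(2\Lambda)\rfloor$ rounds. In round $t$, take the trials of this set whose cells contain $x^t$. The sum of their feeding rates is the *load*. Lay intervals of these lengths end to end, draw $\zeta$ uniformly from $[0,1)$, and update the unfinished trials whose intervals meet $\zeta+\mathbb Z$.

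This is systematic sampling [18]. Each trial is selected with probability exactly $\rho$, and at most $\lceil\text{load}\rceil$ trials are selected. If the load exceeds $M$, or a trial is unfinished at the end of a stage, the epoch is *aborted*: no further updates or patches are made in it. The budget is therefore never violated.

> **Algorithm 1: M-Patch**
>
> Start with any policy $f$. In every round, play $u^t\sim f(x^t)$. In each epoch that is not idle, build an atlas from the first $n$ contexts. Then repeat the following *phase* $\Lambda$ times.
> 1. **Probe.** Launch each admissible trial independently with probability $\theta$, and run the launched trials for one stage.
> 2. **Select.** Score each candidate by the sum $\hat V$ of $w/\theta$ over its successful trials. Choose a candidate with the highest score.
> 3. **Complete.** Run all light trials of that candidate afresh for one stage.
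> 4. **Patch.** Take the candidate's heavy trials that succeeded in step 1 and its light trials that succeeded in step 3. On the cell of each, replace $f$ by the trial's output.

## 4 Regret bounds

Define
$$
\mathcal R(T)=\bar\kappa^{1-\alpha}T^\alpha+\kappa^{\frac1{d+1}}T^{\frac{d-1}{d+1}},\qquad
\mathcal R_{\rm blind}(T)=\bar\kappa^{1-\alpha}T^\alpha+\kappa^{\frac1d}T^{1-\frac1d}.
$$

**Theorem 1 (Convergence rate).** Under Assumptions 1 and 2, for all $K,M,J,T\ge1$, M-Patch satisfies
$$
\mathbb E\,\mathrm{Reg}(T)\le C\,(J\log2K)^9\,T^\eta\,\mathcal R(T).
$$

**Theorem 2 (Lower bound).** Let $J\ge3$ and $h\ge2$. For all $K,M,T\ge1$ and every randomized meta-procedure, some instance satisfying Assumptions 1 and 2 has
$$
\mathbb E\,\mathrm{Reg}(T)\ge\frac{c\,\min\{T,\mathcal R(T)\}}{\log^2(2T)} .
$$
The instance has uniform contexts on $[0,1]^d$ and a known, scaled square loss. The bound holds even if the procedure sees every past outcome and every copy's decisions. It also holds if the $MT$ updates may be spent at any time on any past examples, provided no copy receives an example twice.

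Call a procedure *blind* if it chooses which copies to update using only the contexts and its own coins. Its deployed decisions may depend on everything it observes. Round-robin training, one copy per region, and trees of experts built from the contexts are all blind.

**Theorem 3 (Blind procedures).** Some blind procedure satisfies the bound of Theorem 1 with $\mathcal R_{\rm blind}$ in place of $\mathcal R$. For $J\ge3$ and $h\ge2$, every blind procedure has
$$
\mathbb E\,\mathrm{Reg}(T)\ge c\,T^{-\eta}\min\{T,\mathcal R_{\rm blind}(T)\}
$$
on some instance satisfying Assumptions 1 and 2.

In particular, up to the small factors in these theorems, the experts' own rate $T^\alpha$ is attainable exactly when
$$
M/K\gtrsim\max\{1,\;T^{(1-\alpha)(d+1)-2}\}.
$$

**Proof idea.** To approximate a region within mass $\varepsilon$, the atlas uses $r^{(d-1)N}$ cells and puts each context in $b^{(d-1)N}$ cells. The product of these two numbers is $\varepsilon^{1-d}$. Every cell used costs some regret, so the first number should be at most $\varepsilon T$. Training all cells requires the second to be at most $M/K$, which gives the blind rate.

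A policy with excess risk $\varepsilon$ on the smallest cells can, however, be improved on about $\varepsilon T$ of them. Probing a $1/(\varepsilon T)$ fraction of the cells therefore locates a large improvement. The second number may then be $\varepsilon TM/K$, which gives $\varepsilon^{d+1}=\kappa/T^2$.

### 4.1 A connection to range searching

Arya, Mount and Xia [17] study halfspace range searching with $n$ points and $m$ stored sets. Up to logarithms, the query cost is $n/m^{1/d}$ for integral semigroups, where points may not be counted twice. For idempotent semigroups and uniform points it is $n^{1-1/(d+1)}/m^{1/(d+1)}$. With $n=T$ and $m=MT/K$, these are the second terms of $\mathcal R_{\rm blind}$ and $\mathcal R$.

The problems differ. Regret guarantees on overlapping sets do not give a guarantee on their union, and our budget counts the total size of the training sets. M-Patch reaches the smaller exponent with disjoint cells, through adaptivity.

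### 4.2 Comparison with existing results

Even for a single hyperplane, an $\epsilon$-net of routers can have size of order $\epsilon^{-d}$. Treating each router as one expert of M-LCB, with $\alpha=1/2$ and fixed $K$, gives the bound $\tilde O(\epsilon T+\sqrt{\epsilon^{-d}T/M})$. Optimizing $\epsilon$ yields the first row of Table 1. The reduction of [5], applied to the net with $\epsilon=T^{-1/2}$, yields the second. Both exponents worsen as hyperplanes are added, while ours do not.

## 5 Proofs

**Organization.** Here we prove Theorem 1 and the upper bound of Theorem 3. Appendix A constructs the atlas, Appendix B proves the lower bounds, and Appendix C states the cited tools.

Fix an epoch that is not idle.

**Lemma 2 (Balance).** For $0\le i\le N$,
$$
\max\{r^{(d-1)i},\ \kappa b^{(d-1)i}\}\;\gamma_i^{1-\beta}\le\varepsilon n .
$$

*Proof.* Both expressions are geometric in $i$, so it suffices to check the endpoints. For $i=0$ the claim is $\bar\kappa\le\varepsilon^\beta n$, which holds by the definition of $\varepsilon$. For $i=N$ we have $\gamma_N=1$ and $r^{(d-1)N}\le\varepsilon n$. Also $\kappa b^{(d-1)N}=\max\{\kappa,\kappa\varepsilon^{-d}/n\}\le\varepsilon n$, because $\kappa\le\varepsilon^\beta n$ and $\kappa\le\varepsilon^{d+1}n^2$. ∎

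Now fix a sample in $\mathcal E$ and an atlas. By Lemma 1(b) and (1), every admissible trial has
$$
\mu(S)\ge\hat\mu(S)/4. \tag{2}
$$

We analyze an *ideal run* that never aborts. It ignores the budget, and it extends each stage with fictitious independent rounds until all trials finish. The real run agrees with it unless an abort occurs.

The policy $f$ is fixed during a phase, and a trial's feeding rate is constant on its cell. Hence, given the set of trials being run, each trial receives i.i.d. examples from $D_S$. Its success probability $q$ depends on $f$ but not on the other trials. Trials on disjoint cells receive disjoint thinnings of an i.i.d. stream, so their example sequences and results are independent.

Call a trial *misleading* if it succeeds although its output $o$ has $L(f\mid S)-L(o\mid S)<\gamma/4$.

**Lemma 3 (Trials).** An admissible trial is misleading with probability at most $e^{-\Lambda/32}$. If $L(f\mid S)-L^\star_k(S)\ge\gamma$, then $q\ge1/2$.

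*Proof.* Note that $m\gamma^2\ge\Lambda$. Let $u_1,\dots,u_m$ be the copy's decisions. The $j$-th observed loss difference lies in $[-1,1]$ and has conditional mean $L(f\mid S)-L(u_j\mid S)$. These means average to $L(f\mid S)-L(o\mid S)$. A misleading trial thus requires an average deviation of $\gamma/4$. By Azuma–Hoeffding, this has probability at most $e^{-m\gamma^2/32}$.

For the second claim, $Am^{\alpha-1}\le\gamma/4$ because $\Lambda\ge(4A)^\beta$. So the copy's average loss is at most $L_k^\star(S)+\gamma/4$ with probability at least $3/4$. By Hoeffding's inequality, the average deployed loss is at least $L(f\mid S)-\gamma/4$ with probability at least $3/4$. When both events occur, the trial succeeds. ∎

**Lemma 4 (Budget).** With probability at least $1-n^{-2}$, the ideal run meets no abort condition and has no misleading trial.

*Proof.* Fix a context $x$. In a probing stage, the load at $x$ is a sum of independent terms in $[0,1/\Lambda]$. We have $\theta\rho\le\gamma^{1-\beta}/(\Lambda^2\varepsilon n)$, and $\sum_{\gamma\ge\gamma_i}\gamma^{1-\beta}\le2\gamma_i^{1-\beta}$ over dyadic $\gamma$. By Lemmas 1(a) and 2, the mean load is at most
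$$
K\sum_{i<N}\Lambda b^{(d-1)i}\,\frac{2\gamma_i^{1-\beta}}{\Lambda^2\varepsilon n}\le\frac{2NM}\Lambda\le\frac M6 .
$$
The context $x^t$ is independent of the launches. By Chernoff's bound, the load in a given round exceeds $M$ with probability at most $2^{-\Lambda}$. In step 3 the cells are disjoint, so the load is at most $1$.

A stage has at least $n/(4\Lambda)$ rounds. By (2), the number of times a trial is selected is binomial with mean at least $\Lambda^2\gamma^{-\beta}/16\ge2m$. The trial is therefore unfinished with probability at most $e^{-\Lambda/4}$.

By Lemma 1(a), $|\mathcal C_i|\le n^{d+1}$, so an epoch runs at most $Kn^{O(1)}$ trials. Since $\Lambda$ exceeds a large multiple of $\log(2Kn)$, Lemma 3 and a union bound finish the proof. ∎

For a candidate, let $V=\sum wq$, summed over its trials. Then $\mathbb E[\hat V\mid f]=V$. Let $V_{\max}(f)$ be the largest such value, and put $Q=8JN(1+\log_2n)$.

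**Lemma 5 (A valuable candidate exists).** For every routed policy $v$ there is $X\ge0$, depending on the atlas but not on $f$, such that
$$
L(f)-L(v)\le X+Q\,V_{\max}(f)\qquad\text{for all } f.
$$
In expectation over the construction of the atlas, $\mathbb EX\le\Lambda^6\varepsilon$.

*Proof.* Fix a region $R$ of $v$, on which $v$ plays $u\in\mathbf U_k$. Take the charts $F_i$ of Lemma 1(c), and put $\Delta_S=L(f\mid S)-L(u\mid S)$, ignoring null cells. The contribution of $R$ to $L(f)-L(v)$ is at most
$$
\mu(R\triangle\tilde R)+\sum_{i<N}\sum_{S\in F_i}\mu(S)\Delta_S .
$$
For $S\in F_i$ with $\Delta_S>0$, choose the dyadic $\gamma$ with $\gamma\le\Delta_S<2\gamma$. By Lemma 1(b), $\mu(S)\Delta_S\le4\gamma\hat\mu(S)+\Lambda/n$. There are three cases.

- If $\gamma<\gamma_i$, then $\gamma\hat\mu(S)\le\gamma_i\hat\mu(S)$.
- If $\gamma\ge\gamma_i$ and $(S,k,\gamma)$ is not admissible, then $\gamma\hat\mu(S)\le\Lambda^4\gamma_i^{1-\beta}/n$.
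- If $(S,k,\gamma)$ is admissible, then $\gamma\hat\mu(S)=w\le2wq$ by Lemma 3.

Over all regions, the third case involves at most $JN(1+\log_2n)$ candidates, counted with multiplicity. The claimed inequality follows with
$$
X=\sum_{R}\Big[\mu(R\triangle\tilde R)+\sum_{i<N}\Big(4\gamma_i\sum_{S\in F_i}\hat\mu(S)+\frac{5\Lambda^4\gamma_i^{1-\beta}|F_i|}n\Big)\Big].
$$
Lemmas 1(c) and 2 give $\mathbb EX\le J(2\Lambda+4N\Lambda+5N\Lambda^5)\varepsilon\le\Lambda^6\varepsilon$. ∎

**Lemma 6 (Progress).** If an ideal phase turns $f$ into $f'$, then, conditionally on $f$,
$$
\mathbb E[L(f)-L(f')]\ge\tfrac1{32}\big(V_{\max}(f)-\Lambda^6\varepsilon\big)-2n^{-2}.
$$

*Proof.* Split each score as $\hat V=\hat V_{\rm heavy}+\hat V_{\rm light}$, and split $V$ likewise. A candidate's cells are disjoint, so $\hat V_{\rm light}/\omega$ is a sum of independent Bernoulli variables. Its mean is $V_{\rm light}/\omega$. Since $e-1\le2$,
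$$
\mathbb E\exp\big((\hat V_{\rm light}-2V_{\rm light})/\omega\big)\le1 .
$$
There are at most $e^\Lambda$ candidates. Jensen's inequality therefore gives
$$
\mathbb E\max\,(\hat V_{\rm light}-2V_{\rm light})\le\omega\Lambda=\Lambda^6\varepsilon. \tag{3}
$$

Let $G\le1$ be the total value of the trials used in the patch. Given step 1, its mean is
$$
\hat V_{\rm heavy}+V_{\rm light}\ge\tfrac12\big[\hat V-(\hat V_{\rm light}-2V_{\rm light})\big],
$$
evaluated at the selected candidate. That candidate maximizes $\hat V$, and $\mathbb E\max\hat V\ge V_{\max}(f)$. With (3), this gives $\mathbb EG\ge\frac12(V_{\max}(f)-\Lambda^6\varepsilon)$.

By (2), a successful trial that is not misleading lowers the risk by at least $\mu(S)\gamma/4\ge w/16$. The patched cells are disjoint, so $L(f)-L(f')\ge G/16$ unless some trial is misleading. The union bound in Lemma 4 shows that this exception has probability at most $n^{-2}$, for every $f$. ∎

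**Proof of Theorem 1.** Fix a routed policy $v$, and let $Y=X+Q(\Lambda^6\varepsilon+64n^{-2})$. Lemmas 5 and 6 give
$$
\mathbb E\big[L(f')-L(v)-Y\mid f\big]\le\Big(1-\frac1{32Q}\Big)\big(L(f)-L(v)-Y\big).
$$
There are $\Lambda\ge32Q\log n$ phases. The ideal run therefore ends with expected excess risk at most $Y+1/n$.

Average over the atlas, and add $2/n$ for the failure of $\mathcal E$ or of Lemma 4. Since $v$ is arbitrary, the real policy at the end of the epoch satisfies
$$
\mathbb EL(f)-L^\star\le\Lambda^9\varepsilon. \tag{4}
$$
In an idle epoch, (4) is trivial.

Within an epoch the risk never increases, except on an event of probability at most $2/n$. Write $\Lambda_n,\varepsilon_n$ for the epoch's parameters. By (4), each round of an epoch with $n\ge2$ has expected regret at most $\Lambda_{n/2}^9\varepsilon_{n/2}+2/n$. We have $n\varepsilon_n\le\mathcal R(n)$, and both terms of $\mathcal R(n)$ grow geometrically along the epochs. Summing gives $\mathbb E\,\mathrm{Reg}(T)\le C\Lambda_T^9\mathcal R(T)$. The theorem follows because $9c_*/N\le\eta$. ∎

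**Proof of the upper bound in Theorem 3.** Make three changes to M-Patch:

1. Set $\varepsilon=\max\{(\bar\kappa/n)^{1-\alpha},(\kappa/n)^{1/d}\}$.
2. Multiply the mass threshold in (1) by $\Lambda^2\max\{1,\kappa b^{(d-1)i}\}$.
3. Set $\theta=1$ for every admissible trial.

Step 3 of the algorithm is now empty, so the procedure is blind. At level $i$ we have $\rho\le1/(\Lambda^3\kappa b^{(d-1)i})$. By Lemma 1(a), the load is always at most $MN(1+\log_2n)/\Lambda^2\le M$. In place of Lemma 2,
$$
\max\{1,\kappa b^{(d-1)i}\}\,r^{(d-1)i}\,\gamma_i^{1-\beta}\le\varepsilon n .
$$
Indeed, at $i=0$ this is $\bar\kappa\le\varepsilon^\beta n$. At $i=N$ it follows from $r^{(d-1)N}\le\varepsilon n$ and $\kappa\le\varepsilon^dn$. Lemma 5 then holds with $\mathbb EX\le\Lambda^8\varepsilon$. This still yields (4), and the rest of the proof is unchanged. ∎

## 6 Limitations and Future Work

Our results are theoretical and count expert updates. We have not optimized the meta-procedure's own computation, the dependence on $J$, or the constants, which grow quickly with $d$, $h$ and $1/\eta$. The lower bounds concern black-box experts, so access to a model's internals may allow better rates.

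The hard instances use three regions, and the optimal rate for a single hyperplane could be smaller in high dimension. Curved routing boundaries and adversarial outcomes also remain open.

## A Construction of the atlas

We prove Lemma 1. A halfspace $H$ *splits* a set if the set has sample points both inside and outside $H$. For $a,x\in\mathbb R^d$, let
$$
\psi(a,x)=x_d-a_d-\sum_{j<d}a_jx_j .
$$
Halfspaces have at most $(n+1)^{d+1}$ traces on the sample. By a small perturbation, each trace is cut off by a hyperplane $\{\psi(a_H,\cdot)=0\}$ that contains no sample point. Fix one such *representative* per trace.

**Step 1: Cutting the contexts.** Let $\hat\mu(S)>0$. We claim that $S$ has a random partition into $O(r^d)$ *parts* such that, for every halfspace $H$,
$$
\mathbb E\sum_{\text{parts }\Pi\text{ split by }H}\Big(r^{-d}+\frac{\hat\mu(\Pi)}{\hat\mu(S)}\Big)=O(1/r). \tag{5}
$$
Take any probability distribution on the representatives, and apply Lemma 8 to it. Assign each point of $S$ to the first simplex containing it. A representative that splits a part strictly separates two points of its simplex, so it meets the interior. Each part is thus split with probability at most $1/r$, and the sum in (5) has average $O(1/r)$.

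The sum depends only on the trace and on the induced partition of the sample. So this is a finite zero-sum game, and the minimax theorem gives (5).

**Step 2: Cutting the hyperplanes.** For a generalized simplex $\sigma$ in the space of coefficients $a$, define
$$
\sigma^\pm=\{x:\pm\psi(a,x)\ge0\text{ for all }a\in\sigma\},\qquad \sigma^0=\mathbb R^d\setminus(\sigma^+\cup\sigma^-).
$$
These three sets partition $\mathbb R^d$. Since $\sigma$ is generated by $O(1)$ points and rays, $\sigma^\pm$ are intersections of $O(1)$ halfspaces. A point $x$ lies in $\sigma^0$ exactly when its dual hyperplane $\{\psi(\cdot,x)=0\}$ meets the interior of $\sigma$. If $a_H\in\sigma$, then $H$ splits neither $\sigma^+$ nor $\sigma^-$.

Fix a part $\Pi$, and set $\Pi_1=\Pi$. While $\hat\mu(\Pi_j)>0$, apply Lemma 8 with parameter $b$ to the dual hyperplanes of the sample points in $\Pi_j$, weighted by multiplicity. This gives a family $\Sigma_j$ of at most $C_db^d$ simplices with
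$$
\hat\mu(\Pi_j\cap\sigma^0)\le\hat\mu(\Pi_j)/b\qquad(\sigma\in\Sigma_j). \tag{6}
$$
Let $\Pi_{j+1}$ consist of the points of $\Pi_j$ that lie in $\sigma^0$ for more than $2C_db^{d-1}$ members of $\Sigma_j$. By Markov's inequality, $\hat\mu(\Pi_{j+1})\le\hat\mu(\Pi_j)/2$. The process therefore ends after $O(\log n)$ *layers* $\Pi_j\setminus\Pi_{j+1}$.

The *children* of $S$ are of two kinds, with $\Pi$ ranging over the parts and $\sigma$ over $\Sigma_j$:

- *thin* children $(\Pi_j\setminus\Pi_{j+1})\cap\sigma^0$;
- *thick* children $\Pi$ and $(\Pi_j\setminus\Pi_{j+1})\cap\sigma^\pm$.

Children without sample points are discarded. Every $x\in\mathbb R^d$ lies in $O(b^{d-1})$ thin children and $O(b^d)$ thick ones.

The *$H$-refinement* of $S$ consists of the following children. Each part not split by $H$ is taken whole. For each layer of a split part, we take the three children of the first $\sigma\in\Sigma_j$ that contains $a_H$.

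These children are disjoint and cover the sample points of $S$. There are $O(r^d\log n)$ of them, and $H$ splits none of the thick ones. By (5), the expected number of thin ones is $O(r^{d-1}\log n)$. By (5), (6) and $\sum_j\hat\mu(\Pi_j)\le2\hat\mu(\Pi)$, the thin ones have expected total empirical mass $O(\hat\mu(S)/(rb))$.

**Step 3: The tree.** Start from the root $\mathbb R^d$. The *level* of a node is the number of thin steps on its path, and its *rank* is the number of thick steps. Give children, using independent randomness, to every node of level below $N$ and rank below $h$. Let $\mathcal C_i$ be the family of nodes of level $i$.

There are at most $2^{N+h}$ patterns of thin and thick steps. A point therefore lies in at most $2^{N+h}(Cb^{d-1})^i(Cb^d)^h$ nodes of level $i$. Since $b\le n^{1/N}$, this proves (a).

**Step 4: Charts.** Let $R$ be the intersection of halfspaces $H_j$, at most $h$ in number. Visit the root, and treat each visited node as follows.

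- If its level is $N$, stop.
- Otherwise, if no $H_j$ splits it, *keep* it when its sample points lie in $R$, and *drop* it when they do not.
- Otherwise, visit its $H_j$-refinement for the first $H_j$ that splits it.

After a thick step, that halfspace splits no descendant. Every node that needs refining therefore has rank below $h$.

Let $F_i$ be the set of kept nodes of level $i$. All kept nodes are disjoint. They depend only on the traces of the $H_j$, which gives the bound on the number of charts.

Apply the bounds of Step 2 successively along each pattern, conditioning on the ancestors. The visited nodes of level $i\le N$ have expected number at most
$$
2^{N+h}(Cr^{d-1}\log n)^i(Cr^d\log n)^h,
$$
and expected total empirical mass at most $2^{N+h}(C/(rb))^i$. Since $r\le n^{1/N}$ and $(\log n)^{N+h}\le C(h,N)n^{1/N}$, the first two bounds in (c) follow.

**Step 5: From the sample to $\mu$.** The set $R\triangle\tilde R$ is covered by the visited nodes of level $N$ together with the following sets, none of which contains a sample point:

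- $S\setminus R$ for each kept node $S$;
- $S\cap R$ for each dropped node $S$;
- for each refined node, the part not covered by its refinement.

Each of these sets, and each node, is a Boolean combination of at most $\chi=C(N+h)(rb)^d\log n$ halfspaces. Any $\chi$ halfspaces induce at most $(\chi+1)^{d+1}$ membership patterns. The class of all such combinations thus has at most $(2n+1)^{(d+1)\chi}\,2^{(\chi+1)^{d+1}}$ traces on $2n$ points.

By Lemma 9, on an event $\mathcal E$ of probability at least $1-1/n$, every set in this class satisfies
$$
\mu\le2\hat\mu+\Lambda_0/n,\qquad\hat\mu\le2\mu+\Lambda_0/n,\qquad\text{where }\Lambda_0=C\chi^{d+1}\log n .
$$
Here $\Lambda_0\le C(d,h,N)\,n^{(d^2+d+1)/N}$, which proves (b). Moreover, $\mu(R\triangle\tilde R)$ is at most twice the empirical mass of the visited level-$N$ nodes, plus $\Lambda_0/n$ per visited node. Step 4 now gives the last bound in (c), for a suitable $c_*(d,h)$. ∎

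## B Lower Bounds

Put $B=MT/K=T/\kappa$.

### B.1 The hard instances

Outcomes are pairs $(x,y)$, with $x$ uniform on $[0,1]^d$ and $y\in\{\pm1\}$. Decisions are measurable functions $u:\mathbb R^d\to[-1,1]$. The loss is $\lambda(u(x)-y)^2$, where $\lambda\le1/8$ is chosen below.

Draw three hidden objects independently:

- a uniform index $k^\star\in[K]$;
- a function $\phi$ that takes an independent uniform sign on each cube of a fine grid;
- a set $g$, which is either all of $[0,1]^d$ or a random slab.

The slab is $g=\{x\in[0,1]^d:|\psi(a,x)|\le\delta/2\}$, where $\delta\le1/2$ and $a$ is uniform on $[0,\frac1{2d}]^{d-1}\times[\frac14,\frac14+\frac1{2d}]$. Its volume is $\delta$. Below, $o(1)$ refers to the grid mesh tending to zero with $K,M,T$ fixed.

On $g$ the label is $y=\phi(x)$. Elsewhere it is an independent uniform sign. Each expert $k\ne k^\star$ has $\mathbf U_k=\{0\}$ and always outputs $0$. Expert $k^\star$ has $\mathbf U_{k^\star}=\{0,\phi\}$. Playing $\phi$ on $g$ and $0$ on either side is a routed policy with $J\le3$ and $h\le2$. It equals the regression function, so
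$$
\mathbb E\,\mathrm{Reg}(T)=\lambda\sum_t\mathbb E\big(u^t(x^t)-\phi(x^t)\mathbf 1_g(x^t)\big)^2 .
$$

A grid cube is *exposed* at round $t$ if it contains an earlier context, or if some copy has produced a decision that is nonzero somewhere on it. In our constructions, each decision of a copy is $\phi$ times a function determined by $g$, the copy's examples, and the values of $\phi$ at those examples. Given $k^\star$, $g$ and the history, the signs on unexposed cubes are therefore still uniform. Averaging over the instance,
$$
\mathbb E\,\mathrm{Reg}(T)\ge\lambda\sum_t\mathbb P\big(x^t\in g\text{ and its cube is unexposed}\big). \tag{7}
$$
A lower bound on this average holds for at least one fixed instance.

For a tuple $z=(z_0,\dots,z_d)$, with repetitions allowed, let
$$
\mathrm{box}(z)=\Big\{z_0+\sum_{j=1}^dt_j(z_j-z_0):|t_j|\le1\Big\}.
$$
Its volume is $2^d|\det Z|$, where $Z$ is the matrix with rows $(1,z_j)$. Part (ii) of the next lemma is a version of Chazelle's slab inequality [16].

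**Lemma 7.** (i) In a finite set of at least $d+1$ points in general position, any tuple with a box of maximum volume has the whole set in its box.

(ii) For the random slab, $\mathbb P(z_0,\dots,z_d\in g)\le C\delta^{d+1}/\mathrm{vol}(\mathrm{box}(z))$.

*Proof.* (i) By Cramer's rule and maximality, every point has barycentric coordinates in $[-1,1]$.

(ii) Suppose $\det Z\neq0$ and some slab, with coefficients $a$, contains the tuple. Column operations replace the last column of $Z$ by the numbers $\psi(a,z_j)\in[-\delta/2,\delta/2]$. Expanding along this column shows that some $d\times d$ minor of the other columns has absolute value at least $2|\det Z|/((d+1)\delta)$. The coefficients for which the corresponding $d$ points lie in the slab form a parallelepiped. Its volume is $\delta^d$ divided by the absolute value of that minor. The density of $a$ is at most $(2d)^d$, and the claim follows. ∎

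### B.2 Proof of Theorem 2

A copy of expert $k^\star$ outputs $0$ until it *wakes*. From then on it runs the forecaster of Lemma 10 on $\{0,\phi\}$. In both constructions below, its regret on every sequence of length $m$ is at most $m^\alpha/2$. Losses lie in $[0,1/2]$. By Chebyshev's inequality, the best comparator's total loss exceeds its mean by $\sqrt m/2$ with probability at most $1/4$. Assumption 2 therefore holds with $A=1$.

The *null run* is the run of the procedure on the same outcomes and coins in which all copies always output $0$. The real run agrees with it until a copy wakes.

**The first term.** Take $g=[0,1]^d$. A copy wakes after $m_0=\min\{T,\lceil2B\rceil\}$ updates, and $\lambda=m_0^{\alpha-1}/14$. The copy's regret is at most $\lambda(\min\{m,m_0\}+6)\le m^\alpha/2$.

If $m_0=T$, no copy wakes before the last decision. Otherwise, at most $K/2$ experts receive $m_0$ updates in the null run, which is independent of $k^\star$. In both cases, with probability at least $1/2$ no copy wakes in time. By (7), the regret is at least $\lambda T(1/2-o(1))$. This is at least $cT$ if $B<1$, and at least $c\bar\kappa^{1-\alpha}T^\alpha$ if $B\ge1$.

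**The second term.** This term equals $T(BT)^{-1/(d+1)}$. We may assume $1\le B\le T^d$, since otherwise the first construction suffices. Let $g$ be the random slab, and set
$$
s=4\lceil C_1\log(2T)\rceil,\qquad\lambda=\frac1{2(s+6)},\qquad\delta=\frac{c_1}{s}(BT)^{-\frac1{d+1}},
$$
with $C_1$ large and $c_1$ small.

On one example, the advantage of $\phi$ over $0$ is $2\phi(x)y-1\in\{1,-3\}$, in units of $\lambda$. A copy wakes when the cumulative advantage on its examples reaches $s$. Its regret is at most $\lambda(s+6)=1/2$. We show that waking is unlikely.

*Step 1: The contexts are spread out.* Consider the event that some box of volume below $1/T$, spanned by $d+1$ distinct contexts, contains $s/4$ contexts. Its probability is at most
$$
T^{d+1}\binom{T}{s/4-d-1}T^{-(s/4-d-1)}\le\frac{T^{d+1}}{(s/4-d-1)!}\le\frac18 .
$$
Fix contexts outside this event that are in general position and lie in distinct grid cubes. This excludes probability at most $1/8+o(1)$. By Lemma 7(i), any $s/4$ contexts include a tuple with box volume at least $1/T$.

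*Step 2: The null run is uninformative.* Given these contexts, the labels are independent uniform signs, independent of $(k^\star,g)$. Given also the labels, $k^\star$ and $g$, the products $\phi(x^t)y^t$ equal $1$ on $g$ and are independent uniform signs off $g$. Fix the labels and the procedure's coins. This fixes the null run.

*Step 3: Blocks.* Divide each copy's training sequence in the null run into consecutive blocks of $s$ examples. Averaged over $k^\star$, the copies of expert $k^\star$ have at most $B$ complete blocks in total.

An incomplete block has advantage below $s$. So a copy can wake only if some complete block has positive advantage, which means that more than $3s/4$ of its products equal $1$. For a fixed block there are two cases.

- At least $s/4$ of its contexts lie in $g$. By Step 1 and Lemma 7(ii), this has probability at most $Cs^{d+1}T\delta^{d+1}$.
- Fewer than $s/4$ lie in $g$. Then the number of products equal to $1$ has mean at most $5s/8$. By Hoeffding's inequality, it exceeds $3s/4$ with probability at most $e^{-s/32}$.

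The probability that any copy wakes is thus at most
$$
\tfrac18+o(1)+B\big(Cs^{d+1}T\delta^{d+1}+e^{-s/32}\big)\le\tfrac12 .
$$
Each context is independent of the past, and $g$ has volume $\delta$. By (7),
$$
\mathbb E\,\mathrm{Reg}(T)\ge\lambda T\big(\delta/2-o(1)\big)\ge\frac{c\,T(BT)^{-1/(d+1)}}{\log^2(2T)} .
$$

Both constructions use only the total number of updates and the fact that a copy's examples come from distinct past rounds. They therefore cover the stronger procedures described in the theorem. ∎

### B.3 Proof of the lower bound in Theorem 3

Theorem 2 gives the first term. For the second term, $TB^{-1/d}$, we may again assume $1\le B\le T^d$. Use the random slab with
$$
\Theta=(2T)^\eta,\qquad\delta=c_2(\Theta B)^{-1/d},\qquad\lambda=c_3/\log(2T),\qquad c_0=1/(4d+8),
$$
where $c_2$ and then $c_3$ are chosen small. We design an expert that reveals $\phi$ only near its own examples.

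**Step 1: The expert.** After $m=1,2,4,\dots$ examples, with $m<T$, a copy covers its contexts by a list of parallelepipeds. While some contexts are uncovered, it does the following.

1. Start with $E=[0,1]^d$.
2. As long as $\mathrm{vol}(E)>\delta^{d+1}$, look for a box spanned by uncovered contexts that has volume at most $\mathrm{vol}(E)/\Theta$ and contains at least $c_0$ times as many uncovered contexts as $E$. Replace $E$ by such a box if one exists, and otherwise stop.
3. Append $E$ to the list. Its *group* $\Gamma$ is the set of newly covered contexts. Its *zone* is $E$ minus the earlier members of the list.

Since $1/\delta\le(2T)^{O(1)}$, item 2 makes $O(1)$ replacements. Each member thus covers a constant fraction of the uncovered contexts. The list has at most $\min\{m,C\log(2T)\}$ members, and it does not depend on $g$.

A member is *active* if at least half of its group lies in $g$. Until the next checkpoint, the copy outputs $\phi\mathbf 1_W$, where $W$ is the union of the active zones. Before its first example it outputs $0$. After $T$ examples, which is too late to affect the game, it outputs $\phi\mathbf 1_g$.

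**Step 2: Assumption 2 holds.** Under $D_S$, with context law $\nu$, the risk of $\phi\mathbf 1_W$ is
$$
\lambda\big(1+\nu(W)-2\nu(W\cap g)\big).
$$
The chosen $W$ minimizes the empirical version of this expression over unions of zones. The zones cover all the copy's contexts, so $W$ is empirically at least as good as both $\emptyset$ and $[0,1]^d$.

A possible set $W$ is specified by an ordered, labelled list of $O(\log2T)$ parallelepipeds. The sets $W$ and $W\cap g$ therefore have $\exp(O(\log^22T))$ traces on $2m$ points. By Lemma 9, with probability at least $7/8$ the excess risk over $L^\star_{k^\star}(S)$ is at most $C\lambda\log(2T)/\sqrt m$ at every checkpoint $m$. On this event, the first $m$ excess risks sum to at most $C\lambda\sqrt m\log(2T)$, for every $m$.

For a fixed $m$, Chebyshev's inequality shows that the losses exceed their conditional means by at most $C\lambda\sqrt m$ in total, with probability at least $7/8$. A small $c_3$ gives Assumption 2 with $A=1$.

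**Step 3: Each member reveals little.** Fix the contexts, which are almost surely in general position, and the procedure's coins. Because the procedure is blind, this fixes every training sequence independently of $(k^\star,g)$. We claim that every member $E$ of a list satisfies
$$
\mathrm{vol}(E)\,\mathbb P(E\text{ is active})\le C\Theta\delta^{d+1}. \tag{8}
$$
This is clear if $\mathrm{vol}(E)\le\delta^{d+1}$. Otherwise, call a tuple from $\Gamma$ *large* if its box has volume above $\mathrm{vol}(E)/\Theta$. By the stopping rule, the box of any other tuple contains fewer than $c_0|\Gamma|$ points of $\Gamma$.

Suppose $E$ is active, and draw $d+2$ points independently and uniformly from $\Gamma\cap g$. One of them lies in the box of the others. This is trivial if a point repeats, and otherwise it follows from Lemma 7(i). For a given index, the probability that this happens with a tuple that is not large is at most $2c_0$. So with probability at least $1-2c_0(d+2)=1/2$, one of the $d+2$ tuples is large.

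By symmetry, a uniform tuple from $\Gamma\cap g$ is large with probability at least $1/(2d+4)$. Hence, whenever $E$ is active, a uniform tuple from $\Gamma$ is large and contained in $g$ with probability at least $2^{-d-1}/(2d+4)$. On the other hand, by Lemma 7(ii), each large tuple lies in $g$ with probability at most $C\Theta\delta^{d+1}/\mathrm{vol}(E)$. Averaging over $g$ proves (8).

**Step 4: Putting the bounds together.** A copy with $m$ updates builds at most $2m$ members over all its checkpoints. The copies of expert $k^\star$ therefore build at most $2B$ members in expectation. By (8), the active members have expected total volume at most $CB\Theta\delta^{d+1}$, which is at most $\delta/2$ for small $c_2$.

There are at most $2MT$ members, each convex. Rounding them to grid cubes, and adding the cubes of past contexts, adds volume $o(1)$. By (7),
$$
\mathbb E\,\mathrm{Reg}(T)\ge\lambda T\big(\delta/2-o(1)\big)\ge c\,T^{-\eta}\kappa^{1/d}T^{1-1/d}. \qquad∎
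$$

## C Auxiliary results

A *generalized simplex* is a full-dimensional intersection of at most $d+1$ closed halfspaces.

**Lemma 8 (Cutting lemma [19], in weighted form [20]).** Take finitely many hyperplanes in $\mathbb R^d$ with nonnegative weights summing to $1$, and let $r\ge1$. Then $\mathbb R^d$ can be covered by at most $C_dr^d$ generalized simplices such that the hyperplanes meeting the interior of any one of them have total weight at most $1/r$.

**Lemma 9 (Relative Vapnik–Chervonenkis inequality [21, Theorem 5.1]).** Suppose a class of sets has at most $\mathbb S$ traces on any $2n$ points, and let $\hat\mu$ be the empirical law of $n$ independent draws from $\mu$. With probability at least $1-p$, every set in the class satisfies
$$
|\mu(S)-\hat\mu(S)|\le2\sqrt{\max\{\mu(S),\hat\mu(S)\}\,\log(8\mathbb S/p)/n}.
$$
In particular, each of $\mu(S)$ and $\hat\mu(S)$ is at most twice the other plus $4\log(8\mathbb S/p)/n$.

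**Lemma 10 (Exponential weights [22, Section 3.3]).** The square loss on $[-1,1]$ is $\frac18$-exp-concave. The exponentially weighted average of two predictors, with learning rate $\frac18$, has regret at most $8\log2<6$ on every sequence.
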